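# One Bit per Arm: Fixed-Budget Best-Arm Identification Over Bit-Constrained Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must find the best of $K$ arms, each held by a separate agent, using at most $T$ pulls and receiving at most $B=K+R$ bits in total. We determine the optimal error exponent up to universal constants. Suppose that the gaps are at least $2^{-n}$, where $n\ge4\log_2K$. If $R$ is below order $\sqrt{Kn}+n$, the worst-case error probability does not tend to zero, however large $T$ is. Above this threshold, the best achievable error probability is $\exp(-T/(2\sigma^2H\rho)+o(T))$, where $H$ is the usual hardness of the instance and
$$\rho=\Theta\big(\log K+(K/R)^2\big).$$
As $K$ grows, the coefficient of $\ln K$ is exactly 1, and that of $(K/R)^2$ lies between 2 and 4. In particular, for $n=o(K/\log K)$, the exponent of a full-precision learner is attained, including its leading constant, if and only if $R\gg K/\sqrt{\log K}$. Thus $1+o(1)$ bits per arm suffice for the entire experiment. The upper bound comes from a deterministic quantization scheme, and the lower bounds hold for all adaptive randomized algorithms.

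## 1 Introduction

In a stochastic *multi-armed bandit* (MAB), a learner draws rewards from $K$ unknown distributions, called arms. *Best-arm identification* asks for the arm of largest mean. In its *fixed-budget* form, the learner may make $T$ pulls and is judged by its probability of error. With exact rewards, the minimax error probability is $\exp(-\Theta(T/(H\log K)))$, where $H$ measures the hardness of the instance [2, 3, 4].

Faizal, Girish, Hanawal and Karamchandani [1] study a distributed version. Each arm belongs to an agent, which pulls it on request and reports to the learner over a bit-constrained channel. Their scheme, ICQ, treats the fixed-confidence problem and spends order $\log(1/\Delta)$ bits on an arm of gap $\Delta$. They leave open the design of fixed-budget schemes and the proof of communication lower bounds. This paper answers both questions for the fixed-budget problem.

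**Motivation.** A battery-powered network has hard limits on both sensing and transmission. Its designer needs to know how reliable the answer can be under the two limits together. Ordinary quantization of empirical means costs order $\log T$ bits per arm. On the other hand, almost every agent must be heard from at least once. We ask how close to this floor a network can operate, and what it loses there.

**Contributions.** We measure the loss by the *price* $\rho$, the factor multiplying $2\sigma^2H$ in the optimal error exponent. Write $B=K+R$ and $R_0=\sqrt{Kn}+n$. We prove the following.

1. If $R+3\le c_0R_0$, for a universal constant $c_0>0$, then no algorithm has vanishing worst-case error.
2. For each $\eta>0$, if $R\ge C_\eta R_0$, then
$$\ln K+(2-\eta)\frac{K^2}{R^2}-C_\eta\ \le\ \rho\ \le\ (1+\eta)\Big(\ln K+4\frac{K^2}{R^2}\Big)+C_\eta .$$
3. For $n=o(K/\ln K)$, quantization is asymptotically free exactly when $R\sqrt{\ln K}/K\to\infty$.

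The upper bound is attained by QS-SR, which applies a new quantizer, the *Quantile Sieve* (QS), to batched Successive Rejects. It is deterministic, does not know $H$, and respects both budgets on every run.

## 2 Related work

Successive Rejects [2] and Sequential Halving [3] have price $O(\log K)$ with exact rewards, and Carpentier and Locatelli [4] proved that this order is necessary. Error exponents are studied further in [5, 6, 7]. Our criterion is the minimax criterion of [5]. Our $\ln K$ lower bound is a variant of the argument in [4]. As in [6], we sharpen the analysis of rejection by using the fact that several arms must overtake the best one together.

Work on bit-constrained bandits has concentrated on other objectives. Hanna, Yang and Fragouli [8] minimize regret with a few bits per pull, and Luong et al. [9] study fixed-confidence identification with one bit per pull. For regret in linear bandits, Lau et al. [10] allow one bit per batch, and Salgia and Zhao [11] bound the total communication. Karpov and Zhang [12] consider identification when every agent can pull every arm. They show that the communication must be at least proportional to the speedup. To our knowledge, the dependence of the fixed-budget exponent on the total number of bits has not been determined before.

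Our quantizer draws on several earlier ideas. Gao et al. [13] showed that finding the maximum of $K$ noiseless $n$-bit numbers takes $\Theta(K+n)$ one-bit queries, and we use this as a subroutine. The sieve combines multiplicative weights [14] with queries at a weighted quantile, as in Horstein's scheme [15]. Its square-root guarantee is modeled on the mistake bounds for *apple tasting* [16], particularly the deterministic bounds of Chase and Mehalel [17]. The passage from an approximate median to exact selection is classical [18].

## 3 Problem setup

**The distributed MAB.** Agent $j\in[K]$ holds arm $j$, where $K\ge2$. Its rewards are i.i.d. with mean $\mu_j\in[0,1]$, and different arms are independent. Rewards are $\sigma^2$-subgaussian, meaning that $\mathbb E e^{s(X-\mu_j)}\le e^{s^2\sigma^2/2}$ for all real $s$. When the arms are labeled so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, put
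$$\Delta_k=\mu_1-\mu_k,\qquad H=\max_{2\le k\le K}\frac{k}{\Delta_k^2}.$$
This is the hardness $H_2$ of [2]. Fix an integer $n\ge4\log_2K$. Let $\mathcal I$ be the set of instances, with arms in any order, whose smallest gap is at least $2^{-n}$.

**The communication model.** As in [1], the learner prescribes the pulls, the downlink is free, and the uplink is noiseless. At each step the learner chooses an agent, a number of further pulls (possibly zero), and a Boolean function of all rewards that this agent has seen. The agent replies with the value of the function. The choices may depend on all earlier replies and on a random seed. Every reply costs one bit, so silence cannot be used as a free symbol. Fixed-length and prefix-free variable-length messages are special cases.

**Performance metrics.** On every run, an algorithm makes at most $T$ pulls, receives at most $B$ bits, and recommends an arm $J$. For a family of algorithms indexed by $T$, with $B$ fixed, let
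$$E(\nu)=\liminf_{T\to\infty}-\frac1T\ln\mathbb P_\nu(J\text{ is not the best arm}).$$
The *price* is
$$\rho=\rho(K,B,n)=\inf\ \sup_{\nu\in\mathcal I}\ \frac{1}{2\sigma^2H(\nu)E(\nu)},$$
where the infimum is over all such families. It is nonincreasing in $B$.

**Objective.** We want to determine $\rho$. Throughout, $R=B-K$ and $R_0=\sqrt{Kn}+n$. A subscript on a constant or on $O(\cdot)$ lists the only parameters on which it depends.

## 4 Proposed quantization scheme and algorithm

**Successive Rejects.** In each round, a rejection algorithm samples the active arms equally and keeps a prescribed number with the largest empirical means. It needs to know which arms these are, but it does not need their means.

**High-level description of the algorithm.** The first round reduces $K$ arms to $m$. Nearly all agents must leave after sending a single bit, so the learner needs a rejection threshold before it has seen the values that determine one. The sieve learns the threshold while using it. The learner then obtains one accurate empirical mean, the *anchor*. All further comparisons use short floating-point offsets from the anchor.

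**Quantization scheme.** Suppose that $k$ agents hold values $x_j\in\{0,\dots,M-1\}$. The sieve keeps a weight $w_h$ for the hypothesis that $h$ is the correct threshold. It asks each agent about a low quantile of these weights.

> **Algorithm 1: Quantile Sieve**, with an integer $m\ge1$ and $\lambda\in(0,1/2]$
>
> 1. Set $G=\frac m{1-\lambda}+\frac{\ln M}{\lambda}$, $p=\min\{1,\sqrt{G/k}\}$, and $w_0=\dots=w_{M-1}=1$.
> 2. For each agent $j$ in turn:
>    - Let $\theta_j$ be the least $\theta$ with $\sum_{h\le\theta}w_h\ge p\sum_hw_h$. Ask whether $x_j>\theta_j$.
>    - On "yes", multiply $w_h$ by $1-\lambda$ for all $h\le\theta_j$.
>    - On "no", multiply $w_h$ by $1+\lambda p$ for all $h<\theta_j$.
> 3. Let $u\ge0$ be the least integer such that fewer than $m$ agents said "yes" with $\theta_j\ge u$.
> 4. Dismiss the agents that said "no" with $\theta_j\le u$. Retain the others.

**Details of the algorithm.** QS-SR has integer parameters $a\ge20$ and $1\le m<K$. Put $\epsilon=1/a$. The numbers of active arms are $m_0=K$, $m_1=m$, and $m_r=\lfloor(1-\epsilon)m_{r-1}\rfloor$ for $r\ge2$, ending at $m_q=1$. For $T>K$, define
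$$\beta_r=\begin{cases}1+10\epsilon,&m_r\ge a^2,\\4,&m_r<a^2,\end{cases}\qquad \Lambda=4+\sum_{r=1}^q\beta_r\frac{m_{r-1}-m_r}{m_r},\qquad \tau=\frac{T-K}{\Lambda},\qquad t_r=\Big\lceil\frac{\beta_r\tau}{m_r}\Big\rceil.$$
Let $\hat\mu_{j,r}$ be the mean of the first $t_r$ rewards of arm $j$. In the analysis it is defined whether or not these rewards are drawn.

Set $\gamma=\epsilon2^{-n}/(10K)$. We use two representations of an empirical mean.

- The *fixed-point* value is $x_j=\lfloor(\bar\mu_j+1)/\gamma\rfloor$, where $\bar\mu_j$ is $\hat\mu_{j,1}$ clipped to $[-1,2]$.
- The *floating-point* map $Q$ rounds toward zero onto the points of $[-4,4]$ of the form $0$ or $\pm\gamma(1+\epsilon/(10K))^i$, with $i=0,1,2,\dots$.

The map $Q$ is nondecreasing, takes $O_\epsilon(Kn)$ values, and satisfies
$$|Q(z)-z|\le\gamma+\frac{\epsilon|z|}{10K}\qquad\text{for }|z|\le4.\tag{1}$$

> **Algorithm 2: QS-SR**
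>
> Set $S=[K]$. For $r=1,\dots,q$:
>
> 1. Each agent in $S$ brings its number of pulls to $t_r$.
> 2. If $r=1$:
>    - Run the sieve on the values $x_j$, with parameters $m$ and $\lambda=\epsilon$. Run it again on the retained agents.
>    - Let $S$ consist of the agents retained twice, padded arbitrarily to size $m$ if necessary.
>    - Find and broadcast the anchor $v=\gamma\max_{j\in S}x_j-1$, using Lemma 3.
> 3. Keep $m_r$ agents of $S$ with the largest values of $Q(\hat\mu_{j,r}-v)$, using Lemma 2.
>
> Recommend the remaining arm.

## 5 Analysis of the QS-SR algorithm

We first bound the cost of the three communication routines, and then the effect of quantization on the decisions. All proofs are in the Appendix.

**Lemma 1.** *For all inputs, the sieve uses $k$ bits and retains at most $2\sqrt{kG}/(1-\lambda)$ agents. Every dismissed agent has $x_j\le u$. If $u>0$, at least $m$ retained agents have $x_j\ge u$.*

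**Lemma 2.** *Suppose that $k$ agents hold values in a known ordered set of size $M\ge2$. For any $m\le k$, the learner can deterministically find $m$ agents with the largest values, ties broken arbitrarily, using $O(k+\log^2M)$ bits.*

**Lemma 3** (Gao et al. [13]). *In the same setting, the largest value can be found deterministically using $O(k+\log M)$ bits.*

Let arm 1 be the best arm, and put $e_r=\sqrt{m_r/H}$. Let $\mathcal G$ be the event that $|\hat\mu_{j,r}-\mu_j|\le e_r$ for all $j\in[K]$ and $1\le r\le q$.

**Lemma 4.** *Consider an instance in $\mathcal I$. On $\mathcal G$, if arm 1 is dropped in round $r$, then at least $m_r$ other arms $j$ satisfy $\hat\mu_{j,r}\ge\hat\mu_{1,r}-\epsilon e_r$.*

**Theorem 5.** *For every $\eta>0$ there is $C_\eta$ with the following property. If $R\ge C_\eta R_0$, then $a$ and $m$ can be chosen so that QS-SR always uses at most $T$ pulls and $K+R$ bits, and for every $T>K$ and every instance in $\mathcal I$,*
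$$\mathbb P(J\ne1)\le K^{C_\eta}\exp\Big(-\frac{T-K}{2\sigma^2H\bar\rho}\Big),\qquad \bar\rho=(1+\eta)\Big(\ln K+4\frac{K^2}{R^2}\Big)+C_\eta.$$
*In particular, $\rho\le\bar\rho$.*

The second term comes from the first round. The sieve leaves about $2\sqrt{Km}$ agents that must speak again, so the bit budget allows $m\approx R^2/(4K)$. The first round then costs $\tau K/m\approx4\tau K^2/R^2$ pulls.

**Remark 1.** No lower bound on the gaps has to be known. Take $n$ to be the least integer that is at least $4\log_2K$ and at least $\frac12\log_2(T/\sigma^2)$. For gaps below $2^{-n}$, the displayed bound exceeds 1 and holds trivially. For fixed $\sigma$, the Successive Rejects rate is therefore attained on all instances with
$$K+O\big(K/\sqrt{\log K}+\sqrt{K\log T}+\log T\big)\ \text{ bits}.$$

## 6 Lower bounds

We now use Gaussian rewards of variance $\sigma^2$, and write $P_x$ for the law of a reward sequence of mean $x$.

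Fix a deterministic algorithm. The event that it produces a given complete transcript is a product $\prod_jA_j$. Here $A_j$ depends only on the $t_j$ rewards that agent $j$ has seen by its last reply. (In this section and its proofs, $t$ is indexed by agents.) Let $b_j$ be the number of bits that agent $j$ sends.

**Likely runs.** For $\xi\in[0,1]^K$, the *likely run* of $\xi$ gives at each step the reply that is more probable under $P_{\xi_j}$, conditionally on the queried agent's earlier replies. Ties are resolved as 0. Thus $P_{\xi_j}(A_j)\ge2^{-b_j}$ for every $j$. We may postpone choosing $\xi_j$ until agent $j$ is first queried.

Fix a finite set $\mathcal F\subset\mathcal I$ of Gaussian instances and a number $\tau\ge0$. Call $x$ a *cheap value for $j$ at $t$ pulls* if there is $y$ such that replacing $\xi_j$ by $y$ gives an instance $\mu\in\mathcal F$ with best arm $j$ and
$$t\,(y-x)^2H(\mu)\le\tau.$$
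A *violation* is a likely run with an arm $j\ne J$ and a value $x$, cheap for $j$ at $t_j$ pulls, such that $P_x(A_j)\ge2^{-b_j}$.

**Lemma 6.** *Let $\rho_0\in(0,\infty]$. Suppose that, for every $T$, every deterministic algorithm has a violation with $\tau=T/\rho_0$. Then every randomized algorithm errs on some $\mu\in\mathcal F$ with probability at least*
$$\frac1{|\mathcal F|}\exp\Big(-\Big(\sqrt B+\sqrt{T/(2\sigma^2H(\mu)\rho_0)}\Big)^2\Big).$$
*Consequently $\rho\ge\rho_0$.*

In each application, $\mathcal F$ consists of all Gaussian instances in $\mathcal I$ whose means are $0$, $1$, or one of the finitely many numbers used in the construction. It depends on neither $T$ nor the algorithm.

**Suspects.** Let $s_j$ be the number of pulls preceding agent $j$'s first reply. Let $\alpha_j(x)$ be the more probable answer to that first query under $P_x$. An agent is a *suspect* if its first reply equals $\alpha_j(x)$ for some $x$ that is cheap for it at $s_j$ pulls.

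**Lemma 7.** *Suppose that an algorithm has no violation. In the likely run of any $\xi\in[0,1/2]^K$ used in the construction, at most one agent is never queried, and fewer than $R+3$ agents are suspects.*

To create suspects, we choose $\xi_j$ at the first query by *testing at a point* $x\in(0,1/2]$.

- If $\alpha_j(0)=\alpha_j(x)$, set $\xi_j=0$ and call $j$ a *decoy at $x$*.
- Otherwise $\alpha_j(1)$ equals one of $\alpha_j(0)$ and $\alpha_j(x)$. Choose $\xi_j\in\{0,x\}$ with $\alpha_j(\xi_j)=\alpha_j(1)$, and call $j$ a *contender*.

A contender is always a suspect, because the value 1 is cheap (take $y=1$). A decoy is a suspect as long as few arms lie near or above its test point. Moving the test point suitably gives the following result.

**Theorem 8.**

*(i) For every $B$, $\rho\ge\ln((K+2)/3)$.*

*(ii) For every $\eta>0$ there is $C_\eta$ such that, if $R\ge C_\eta\sqrt K$, then*
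$$\rho\ge\ln K+(2-\eta)\frac{K^2}{R^2}-C_\eta.$$

*(iii) There is a universal $c_0>0$ such that, if $R+3\le c_0R_0$, the worst-case error probability of every algorithm is at least a positive number independent of $T$. In particular, $\rho=\infty$.*

Theorems 5 and 8 together give the characterization.

**Corollary 9.** *There is a universal $C$ such that $\rho=\Theta(\log K+K^2/R^2)$ whenever $R\ge CR_0$. If $K\to\infty$ and $n=o(K/\ln K)$, then*
$$\rho=(1+o(1))\ln K\quad\Longleftrightarrow\quad \frac{R\sqrt{\ln K}}K\to\infty .$$
*A learner that observes every reward exactly also has price $(1+o(1))\ln K$.*

**Remark 2.** Gaussianity is used only in Lemma 6. For Bernoulli means in $[1/4,3/4]$ and an event $A$ depending on $t$ rewards, Cauchy–Schwarz gives $P_y(A)\ge P_x(A)^2e^{-6t(x-y)^2}$. Mapping the means by $x\mapsto1/4+x/2$ therefore yields lower bounds of the same orders for bounded rewards, with $n+1$ in place of $n$.

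## 7 Conclusion

We have determined, up to constants, how the fixed-budget error exponent depends on the number of uplink bits. Slightly more than one bit per arm recovers the full-precision exponent, and the loss grows quadratically as the surplus shrinks. Three questions remain:

1. What is the exact coefficient of $(K/R)^2$? We place it between 2 and 4.
2. Can randomization help at moderate error probabilities? Our lower bounds concern $T\to\infty$.
3. How much interaction is needed? QS-SR has $O_\epsilon(\log K)$ sampling rounds, but it asks its questions sequentially.

## Appendix A: Proofs

**Proof of Lemma 1.** Nobody says "yes" with $\theta_j=M-1$, so $u\le M-1$. A dismissed agent has $x_j\le\theta_j\le u$. If $u>0$, minimality gives $m$ agents that said "yes" with $\theta_j\ge u-1$. These agents are retained and have $x_j\ge u$.

Let $Y$ count the "yes" replies, and let $N$ count the "no" replies with $\theta_j>u$. Exactly $Y+N$ agents are retained. If $G\ge k$, the claimed bound is trivial, so assume $p=\sqrt{G/k}$.

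By the choice of $\theta_j$, a "yes" multiplies the total weight by at most $1-\lambda p$, and a "no" multiplies it by at most $1+\lambda p^2$. The weight $w_u$ is decreased fewer than $m$ times and increased exactly $N$ times. Hence
$$(1-\lambda)^m(1+\lambda p)^N\le w_u\le M\exp(-\lambda pY+\lambda p^2k).$$
Take logarithms and use $\ln(1+\lambda p)\ge(1-\lambda)\lambda p$ and $-\ln(1-\lambda)\le\lambda/(1-\lambda)$. This gives
$$(1-\lambda)(Y+N)\le G/p+pk=2\sqrt{kG}.\qquad\square$$

**Proof of Lemma 2.** Identify the ordered set with $\{0,\dots,M-1\}$, and let $C$ be a large universal constant. If $k\le C\ln M$, all agents send their values, at cost $O(\log^2M)$.

Otherwise, run the sieve with $\lambda=1/2$ and with $\lceil k/512\rceil$ in place of $m$. Then $G\le k/64$, so at most $k/2$ agents are retained. By Lemma 1, at least $k/2$ values are at most $u$, and at least $k/512$ values are at least $u$. The latter is trivial when $u=0$.

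Each agent now uses two bits to say whether its value is below, equal to, or above $u$. This either completes the selection or reduces it to a selection among the agents on one strict side of $u$. There are at most $511k/512$ such agents. The step costs $3k$ bits, and the costs of successive steps sum geometrically. $\square$

**Proof of Lemma 3.** We include a proof for completeness. Write the values as strings of $w=\lceil\log_2M\rceil$ bits. The learner maintains:

- a prefix $z$ shared by all remaining agents;
- a tentative extension $zb_1\cdots b_d$;
- a stack of $d$ agents, of which the $i$th from the bottom has prefix $zb_1\cdots b_i$;
- a pool containing the other remaining agents.

Initially $z$ and the stack are empty. Repeat the following while $|z|<w$.

If the pool is empty, append $b_1$ to $z$ and return the bottom agent to the pool. Otherwise, a pool agent compares its own prefix with $zb_1\cdots b_d$. With two bits it reports "smaller", "larger", or "equal" together with its next bit.

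- If it is smaller, or equal with no bits left, remove it.
- If it is larger, remove the top agent of the stack and delete $b_d$.
- In the remaining case, push it and extend the tentative string by its next bit.

When $d=0$, only the last case can occur. An agent is removed only if a remaining agent is at least as large, so the final $z$ is the maximum. Each query causes a removal or a push. There are at most $k$ removals and at most $k+w$ pushes, so at most $4k+2w$ bits are sent. $\square$

**Proof of Lemma 4.** Since $K\le H\le K4^n$, we have
$$e_r\le e_1\le1,\qquad e_1\le\sqrt K\,e_r,\qquad\gamma\le\epsilon e_r/10 .$$
In particular, no clipping occurs on $\mathcal G$.

Suppose that a sieve dismisses arm 1. If $u>0$, Lemma 1 gives $m$ other arms with $x_j\ge u\ge x_1$. If $u=0$, then $x_1=0$, and all $K-1\ge m$ other arms have $x_j\ge x_1$. In both cases these arms satisfy $\hat\mu_{j,1}\ge\hat\mu_{1,1}-\gamma$, as required.

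Otherwise arm 1 takes part in the computation of the anchor, so $|v-\mu_1|\le e_1+\gamma\le2e_1$. Put $z=\hat\mu_{1,r}-v$ and $z'=z-\epsilon e_r$. Both have absolute value at most $4e_1\le4$. By (1), the rounding error at either point is at most
$$\frac{\epsilon e_r}{10}+\frac{4\epsilon e_r}{10\sqrt K}<\frac{\epsilon e_r}2 .$$
Hence $Q(z')<Q(z)$. If arm 1 is dropped in round $r$, each of the $m_r$ kept arms has $Q(\hat\mu_{j,r}-v)\ge Q(z)$. Monotonicity of $Q$ gives $\hat\mu_{j,r}-v>z'$. $\square$

**Proof of Theorem 5.**

*Pulls.* The $t_r$ are nondecreasing, and the number of pulls is
$$\sum_r(m_{r-1}-m_r)t_r+t_q\le K+\tau\Lambda=T.$$
For $r\ge2$, the ratio $m_{r-1}/m_r$ is at most 2, and it is at most $1+2\epsilon$ when $m_r\ge a^2$. Apply $x-1\le x\ln x$ to these ratios and telescope. This gives
$$\Lambda\le\beta_1K/m+(1+14\epsilon)\ln K+8\ln(2a^2)+4.\tag{2}$$

*Error.* Put $\delta=\exp(-\tau/(2\sigma^2H))$. Since $t_re_r^2\ge\tau/H$, we have $\mathbb P(\mathcal G^c)\le2Kq\delta$.

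Suppose that $\mathcal G$ holds and arm 1 is dropped in round $r$. Let $k=a$ if $m_r\ge a^2$, and $k=1$ otherwise. Label the arms in decreasing order of mean. Among the arms provided by Lemma 4, some $k$ have index at least $m_r-k+2\ge(1-\epsilon)m_r$. By the definition of $H$, their gaps are at least $(1-\epsilon)e_r$. So some $k$-element set $V\subseteq\{2,\dots,K\}$ satisfies
$$\frac1k\sum_{j\in V}(\hat\mu_{j,r}-\mu_j)-(\hat\mu_{1,r}-\mu_1)\ge(1-2\epsilon)e_r.$$
For fixed $V$, the left side is subgaussian with parameter $\sigma^2(1+1/k)/t_r$. Also, $\beta_r(1-2\epsilon)^2\ge1+1/k$ for both choices of $k$. The displayed event therefore has probability at most $\delta$. A union bound over $V$ and $r$, with $q\le K$, gives
$$\mathbb P(J\ne1)\le q(2K+K^a)\delta\le K^{a+2}\exp\Big(-\frac{T-K}{2\sigma^2H\Lambda}\Big).\tag{3}$$

*Bits.* The fixed-point alphabet has $\ln M=O_\epsilon(n)$, so $G=m/(1-\epsilon)+O_\epsilon(n)$. Let $k_1$ and $k_2$ be the numbers of agents retained by the two sieves. The sieves cost $K+k_1$ bits. By Lemma 1,
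$$k_1\le2(1-\epsilon)^{-3/2}\sqrt{Km}+O_\epsilon(\sqrt{Kn}),\qquad k_2\le3\sqrt{k_1G}.$$
We have $\sum_{r\ge1}m_r\le m/\epsilon$ and $q=O_\epsilon(\log K)$. By Lemmas 2 and 3, the anchor and all selections together cost
$$O(k_2)+O_\epsilon\big(m+n+\log^3(Kn)\big)$$
bits. The arithmetic–geometric mean inequality bounds the term $O(k_2)$ by $\epsilon k_1+O_\epsilon(G)$. Moreover, $\log^3(Kn)=O(\sqrt{Kn})$. Thus, for some $D_\epsilon\ge1$, the total is at most
$$K+(2+6\epsilon)\sqrt{Km}+D_\epsilon(m+R_0).\tag{4}$$

*Parameters.* Set $m=\lceil m_*\rceil$, where
$$m_*=\min\Big\{(1-10\epsilon)\frac{R^2}{4K},\ \frac{\epsilon^2K}{D_\epsilon^2}\Big\}.$$
Then $1\le m<K$ and $D_\epsilon m_*\le\epsilon\sqrt{Km_*}$. Consequently (4) is at most
$$K+(2+7\epsilon)\sqrt{Km_*}+O_\epsilon(R_0)\le K+(1-\epsilon)R+O_\epsilon(R_0).$$
This is at most $K+R$ once $R/R_0$ is large enough in terms of $\epsilon$.

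If the first term defines $m_*$, then $m\ge a^2$ for large $R/R_0$, and $\beta_1K/m\le(1+O(\epsilon))\,4K^2/R^2$. If the second term defines it, then $\beta_1K/m=O_\epsilon(1)$. Choose $\epsilon$ small in terms of $\eta$, and combine (2) with (3). $\square$

**Proof of Lemma 6.** Consider a violation. Put $\kappa=t_j(y-x)^2/(2\sigma^2)$ and $L=-\ln P_y(A_j)$. For $p>1$, Hölder's inequality applied to the Gaussian likelihood ratio gives
$$2^{-b_j}\le P_x(A_j)\le P_y(A_j)^{1-1/p}e^{(p-1)\kappa}.$$
If $L>\kappa>0$, take $p=\sqrt{L/\kappa}$ to obtain $\sqrt L\le\sqrt{b_j}+\sqrt\kappa$. This inequality is immediate if $L\le\kappa$ or $\kappa=0$.

On $\mu$, the transcript recommends a wrong arm. Its probability is at least
$$e^{-L}\,2^{-(B-b_j)}\ge\exp\big(-(\sqrt B+\sqrt\kappa)^2\big),\qquad\text{where }\kappa\le\frac{T}{2\sigma^2H(\mu)\rho_0}.$$

For a randomized algorithm, apply this to each value of the seed. Some $\mu\in\mathcal F$ works for a set of seeds of probability at least $1/|\mathcal F|$, which proves the stated bound. Finally, some $\mu$ works for infinitely many $T$, and then $E(\mu)\le1/(2\sigma^2H(\mu)\rho_0)$. $\square$

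**Proof of Lemma 7.** If two agents are never queried, one of them differs from $J$. It gives a violation with $x=y=1$.

Hence at least $K-1$ agents reply, and at most $R+1$ of them reply more than once. Among $R+3$ suspects, two would reply exactly once, and one of these, $j$, would differ from $J$. For this agent $t_j=s_j$, and $P_x(A_j)\ge1/2$ at its cheap value $x$. This is a violation. $\square$

**Proof of Theorem 8.** By Lemma 6, it suffices in each part to derive a contradiction from a deterministic algorithm with no violation. Write $R'=R+3$.

To *freeze* a partial run means to assign mean 0 to all agents not yet queried and complete the run. This is itself a likely run. So Lemma 7 applies to the freezing at any moment, whether or not our construction actually stops there.

*Part (i).* Suppose that $k\ge2$ agents have means
$$\frac34-\frac{\sqrt{i+1}}{8K},\qquad i=1,\dots,k,\tag{5}$$
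and all other means are at most $1/2$. Raise the $i$th of these agents to $y=3/4$. The resulting instance has $\Delta_l\ge\sqrt l/(8K)$ for all $l\ge2$, after sorting. It therefore lies in $\mathcal I$ and has $H\le64K^2$.

Take $x$ to be this agent's original mean. Since there is no violation, the agent must have more than $\tau/(i+1)$ pulls, unless it is $J$. For $\tau>0$, the $k$ agents together thus have more than
$$\tau\sum_{l=3}^{k+1}\frac1l\ \ge\ \tau\ln\frac{k+2}3\tag{6}$$
pulls. With $k=K$ and $\tau=T/\ln((K+2)/3)$, this exceeds the budget.

*Part (ii).* Let $\epsilon=1/a$ for a large integer $a$, and let $\tau>0$. We may assume that $R\ge a\sqrt K$, that $R'\le\epsilon K$, and that $K$ is large in terms of $a$. If either of the last two assumptions fails, then $K^2/R^2=O_\epsilon(1)$ and part (i) suffices. Set
$$m=\lceil\epsilon R'^2/K\rceil\le2\epsilon R'^2/K.$$

*Step 1: the run.* Write each level $\ell\ge0$ as $\ell=ca^2+i$ with $0\le i<a^2$, and call $c$ its *cycle*. For $c<K$, define the increasing test points
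$$x_\ell=z_c-K^{-2}a^{-2i},\qquad z_c=\frac{c+1}{2K}.$$
Test each newly queried agent at $x_\ell$, where $\ell=\lfloor Y/m\rfloor$ and $Y$ is the number of contenders so far. Each test point is then assigned to at most $m$ agents.

Continue until exactly $k=\lceil\epsilon K\rceil$ agents remain unqueried. This moment is reached, by Lemma 7. Give these $k$ agents the means (5), and complete the run.

*Step 2: how long a decoy remains a suspect.* Let $j$ be a decoy at level $\ell=ca^2+i$. Freeze just after the last test at some level $\ell'\ge\ell$ of the same cycle. Put $d=K^{-2}a^{1-2i}$ and raise arm $j$ to $y=z_c+d$. Then $y-x_\ell=(1+\epsilon)d$, and $d\ge K^{-4}\ge2^{-n}$ for large $K$.

The other arms fall into three groups, listed in decreasing order of mean.

- Arms whose means are test points of levels $\ell,\dots,\ell'$ have gap at least $d$. There are at most $(\ell'-\ell+1)m$ of them.
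- Arms whose means are earlier test points of this cycle have gap at least $ad$. The first two groups contain at most $a^2m$ arms in total.
- All remaining arms have gap at least $1/(2K)$.

Since $d\le a/K^2$ and $K\ge4a^2$, it follows that
$$H\le\max\Big\{\frac{(\ell'-\ell+1)m+1}{d^2},\ \frac{a^2m+1}{a^2d^2},\ 4K^3\Big\}\le\frac{(\ell'-\ell+2)m}{d^2}.$$
Thus $j$ is a suspect in the frozen run whenever
$$0\le\ell'-\ell\le W_j-2,\qquad\text{where }W_j=\frac{\tau}{(1+\epsilon)^2m\,s_j}\in(0,\infty].$$
We then say that $j$ is *live* at level $\ell'$.

*Step 3: counting.* The freezing at level $\ell'$ contains at least $\ell'm$ contenders. By Lemma 7, fewer than $R'-\ell'm$ decoys are live there. Hence the number of pairs consisting of a decoy and a level at which it is live is at most
$$\sum_{\ell'\ge0}(R'-\ell'm)_+\le\frac{R'^2}{2m}+R'.\tag{7}$$

There are fewer than $R'\le\epsilon K$ contenders in all. So the number of cycles visited is at most
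$$\frac{R'}{a^2m}+1\le\frac{\epsilon K}{R'}+1.$$
Discard every decoy that is live at the last visited level of its cycle. This discards at most $\epsilon K+R'\le2\epsilon K$ decoys. Since $k\le2\epsilon K$, the set $\mathcal D$ of remaining decoys has size at least $(1-5\epsilon)K$.

For $j\in\mathcal D$, the range of live levels is not cut short by the end of a cycle or of the testing. So $W_j$ is finite, and $j$ is live at no fewer than $W_j-2$ levels. By (7),
$$\frac{\tau}{(1+\epsilon)^2}\sum_{j\in\mathcal D}\frac1{s_j}=m\sum_{j\in\mathcal D}W_j\le\frac{R'^2}2+3Km\le(1+12\epsilon)\frac{R'^2}2.$$
Cauchy–Schwarz and $R'\le(1+3\epsilon)R$ now give
$$\sum_{j\in\mathcal D}s_j\ge\frac{|\mathcal D|^2}{\sum_{j\in\mathcal D}1/s_j}\ge2(1-30\epsilon)\,\tau\frac{K^2}{R^2}.$$

The last $k$ agents are disjoint from $\mathcal D$, and (6) applies to them. Therefore $T>\tau\rho_0$, where
$$\rho_0=\ln(\epsilon K/3)+2(1-30\epsilon)K^2/R^2.$$
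Taking $\tau=T/\rho_0$ gives the contradiction. Choose $\epsilon\le\eta/60$ to obtain (ii).

*Part (iii).* Here $\tau=0$. If $R\le-2$, two agents are never queried, contrary to Lemma 7. So assume $R'\ge2$.

*Case $n>2K$.* For small $c_0$, the hypothesis gives $B<n$. Consider the likely runs of
$$(i2^{-n},\,i2^{-n},\,0,\dots,0),\qquad i=1,\dots,2^n.$$
There are at most $2^B$ complete transcripts, so two of these runs coincide, say those of $i<i'$. Choose $j\in\{1,2\}\setminus\{J\}$. In the run of $i$, the values $x=y=i'2^{-n}$ give a violation.

*Case $n\le2K$.* For small $c_0$, the hypothesis gives $R'\le K/24$ and
$$D:=\lceil24R'^2/K\rceil\le\min\{R',\,n/2\}.$$
Put $s=\lceil2R'/D\rceil$, so that $Ds\le3R'$.

In cycle $c=0,1,\dots$, perform a $D$-step binary search over the points $(c2^D+\ell)2^{-n}$ with $1\le\ell<2^D$. At most $K$ cycles can occur, so all these points lie in $(0,1/2]$. In each step, test newly queried agents at the middle point of the current range. Move to the upper half on the first contender, or to the lower half on the $s$th decoy, whichever comes first.

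A downward step has no contender. Until its cycle ends, its test point therefore exceeds every assigned mean by at least $2^{-n}$. If we freeze at the end of the cycle, all $s$ decoys of that step are suspects, with $x=y$ equal to the test point.

By Lemma 7, a completed cycle has fewer than $R'/s\le D/2$ downward steps. It therefore has more than $D/2$ contenders. There are fewer than $R'$ contenders in all, so fewer than $2R'/D\le K/(12R')$ cycles are completed. Each cycle tests at most $Ds\le3R'$ agents. The number of agents ever queried is thus at most
$$K/4+3R'\le3K/8<K-1,$$
which contradicts Lemma 7. $\square$

**Proof of Corollary 9.** Take $\eta=1$ in Theorems 5 and 8. Part (i) of Theorem 8 absorbs the additive constant in part (ii), which proves the first assertion.

Now let $n=o(K/\ln K)$, so that $R_0=o(K/\sqrt{\ln K})$. If $R\sqrt{\ln K}/K\to\infty$, Theorem 5 eventually applies for every fixed $\eta$. Together with Theorem 8(i), it gives $\rho=(1+o(1))\ln K$. Otherwise, along a subsequence, $R\le AK/\sqrt{\ln K}$ for some constant $A>0$. Monotonicity in $B$ and Theorem 8(ii) then give $\rho\ge(1+A^{-2}-o(1))\ln K$.

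Finally, consider a learner with exact observations. It can simulate QS-SR, which gives the upper bound. For the lower bound, let $\xi$ be given by (5) with $k=K$, and put $a=\lceil\ln K\rceil$. At most $a$ arms have $\mathbb P_\xi(J=j)>1/a$. Among the other arms, some $j$ has expected number of pulls $N_j$ satisfying
$$(j+1)N_j\le T\Big/\ln\frac{K+2}{a+2}.$$
Let $\mu$ be obtained by raising this arm to $3/4$. By [19, Lemma 1], the binary relative entropy between the probabilities of any event under $\xi$ and $\mu$ is at most $N_j(3/4-\xi_j)^2/(2\sigma^2)$. Applying this to the event $\{J\ne j\}$, and using $H(\mu)\le64K^2$, we get
$$\Big(1-\frac1a\Big)\ln\frac1{\mathbb P_\mu(J\ne j)}-\ln2\le\frac{(j+1)N_j}{2\sigma^2H(\mu)}.$$
Some $j$ occurs for infinitely many $T$. The price is therefore at least $(1-1/a)\ln\frac{K+2}{a+2}=(1-o(1))\ln K$. $\square$
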